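\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cpe}{c_{\mathrm{pe}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of practical exponential stability of a data-driven predictive controller for feedback linearizable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alsalti, Lopez, Berberich, Allg\"ower and M\"uller on recursive feasibility and practical exponential stability of robust data-driven predictive control for discrete-time full-state feedback linearizable systems. As in their analysis, the data are persistently exciting, the horizon is at least the largest relative degree, and the basis function error and the output noise are sufficiently small. We spell out two conditions which that analysis uses tacitly: the error bound holds on a large enough region, and the noise constant in the slack constraint is not too small. The proof compares two consecutive optimal costs with the cost of a single trajectory of the plant, and it works for all positive regularization weights.
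\end{abstract}

\section{Introduction}
In \cite{Scheme}, Alsalti et al.\ introduced a multi-step predictive controller for full-state feedback linearizable systems, which predicts from one noisy input-output record and a dictionary of basis functions. The closed loop is analyzed in \cite{Report}. The main result \cite[Theorem 2]{Report} says that, for persistently exciting data and small enough errors, a sublevel set of a Lyapunov function is invariant, and the function decays exponentially to a level that vanishes with the errors. Its proof, the only one we know of, adapts the analysis of linear systems in \cite{Berberich21}. It combines an input-output-to-state stability (IOSS) inequality, an upper bound on the Lyapunov function, and a term-by-term comparison of costs in which the regularization weights are tuned to absorb the errors. For linear systems there is a shorter route through inherent robustness \cite{Berberich22}. That route also uses IOSS, and it rests on the sensitivity analysis of a convex quadratic program, so it does not cover the nonconvex problem considered here. Recent analyses of other schemes \cite{Yang26,Bold26} likewise use a storage function inequality and an upper bound on the Lyapunov function.

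This report proves the theorem without these tools (Theorem \ref{thm:main}), under the assumptions of \cite{Report} including two tacit ones (Assumption \ref{as:tacit}). The idea is as follows. An optimal solution yields a trajectory of the plant that ends at the origin and costs hardly more than the optimal value. Split its cost into the part $a$ spent before the next optimization and the remainder $b$. Since the state is a window of outputs, $a$ controls the state at the splitting point, and one can arrange that $b\le\kappa a$ for a constant $\kappa$. Up to a small error, the next optimal value is at most $b\le\frac{\kappa}{\kappa+1}(a+b)$. Thus one candidate solution gives both feasibility and contraction, and no terms have to be cancelled by tuning weights.

Several ingredients are borrowed. The use of a prediction error bound, the deadbeat extension and the candidate built from a right inverse come from \cite{Berberich21,Report}. Bounding the remaining cost by a multiple of the initial stage cost is the idea behind relaxed dynamic programming \cite{Gruene08}. Our contribution is the way they are combined. The only nonelementary result used without proof is the rank statement of the fundamental lemma \cite{Willems05}.

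\section{Notation}
We write $\mathbb{Z}_{[i,j]}=\{i,\dots,j\}$ and $\|x\|_P^2=x^\top Px$, and $z_{[i,j]}$ stacks $z_i,\dots,z_j$. Matrix norms are induced norms. For $z=\{z_k\}_{k=0}^{N-1}$, the Hankel matrix $H_T(z)$ has the columns $z_{[j,j+T-1]}$, $j\in\mathbb{Z}_{[0,N-T]}$. We put $\sigma_{\min}(M)=\lambda_{\min}(MM^\top)^{1/2}$. If $M$ has full row rank, its right inverse $M^\dagger=M^\top(MM^\top)^{-1}$ satisfies $\|M^\dagger\|_2=1/\sigma_{\min}(M)$.

\begin{definition}
A sequence $z$ is persistently exciting (PE) of order $T$ if $H_T(z)$ has full row rank.
\end{definition}

\section{Preliminaries}
The plant is full-state feedback linearizable, with state dimension $n$, input $u_k\in\mathbb{R}^m$, output $y_k\in\mathbb{R}^m$ and relative degrees $d_1,\dots,d_m$. Let $d=\max_i d_i$. As in \cite[Section III]{Report}, we work with its normal form
\begin{equation}\label{plant}
\Xi_{k+1}=F(u_k,\Xi_k):=\mathcal{A}\Xi_k+\mathcal{B}\Phi(u_k,\Xi_k),\qquad y_k=\mathcal{C}\Xi_k,
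\end{equation}
where $(\mathcal{A},\mathcal{B},\mathcal{C})$ is in block-Brunovsky form, so that
\begin{equation}\label{window}
\Xi_k=\begin{bmatrix}y_{1,[k,k+d_1-1]}^\top&\cdots&y_{m,[k,k+d_m-1]}^\top\end{bmatrix}^\top .
\end{equation}
In this setting $(\mathcal{A},\mathcal{B})$ is controllable, $\mathcal{A}^d=0$ and $\|\mathcal{A}\|_2\le1$. The map $\Phi$ and the linearizing feedback $\gamma$, which satisfies $\Phi(\gamma(\Xi,v),\Xi)=v$, are locally Lipschitz and vanish at the origin. The input constraint set $\mathcal{U}$ is compact and contains $0$ in its interior.

Outputs are measured as $\tilde y_k=y_k+w_k$ with $\|w_k\|_\infty\le w^*$, and $\tilde\Xi_k$ is formed from $\tilde y$ as in \eqref{window}. The recorded data $\{u^{\rm d}_k\}_{k=0}^{N-1}$, $\{\tilde\Xi^{\rm d}_k\}_{k=0}^{N}$ come from a trajectory $(u^{\rm d},\Xi^{\rm d})$ of \eqref{plant}. The map $\Phi$ is approximated by $\mathcal{G}\Psi$. Here $\Psi(u,\Xi)\in\mathbb{R}^r$ is a known vector of basis functions, continuous and locally Lipschitz in $\Xi$, and $\mathcal{G}\in\mathbb{R}^{m\times r}$ has full row rank. For sequences $u$ and $\Xi$, we write $\hat\Psi(u,\Xi)$ for the sequence of the $\Psi(u_k,\Xi_k)$.

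\begin{assumption}\label{as:error}
We have $\|\Phi-\mathcal{G}\Psi\|_\infty\le\eps^*$, with $\eps^*>0$, on a compact set $\Omega$ that contains the pairs $(u^{\rm d}_k,\Xi^{\rm d}_k)$ and $(u^{\rm d}_k,\tilde\Xi^{\rm d}_k)$.
\end{assumption}

Let $K_\Psi$ be a Lipschitz constant of $\Psi$ with respect to $\Xi$ on $\Omega$ in the $\infty$-norm, and let $K_w$ satisfy $\|\Phi(u^{\rm d}_k,\Xi^{\rm d}_k)-\Phi(u^{\rm d}_k,\tilde\Xi^{\rm d}_k)\|_\infty\le K_ww^*$ for all $k$. We abbreviate
\[
\eta=\max\{\eps^*,w^*\},\qquad \theta=(\eps^*+K_ww^*)\|\mathcal{G}^\dagger\|_\infty .
\]

\section{The predictive control scheme}
Let $L$ be the prediction horizon.

\begin{assumption}\label{as:pe}
The sequence $\hat\Psi(u^{\rm d},\tilde\Xi^{\rm d})$ is PE of order $L+d+n$. We denote by $s>0$ a lower bound for $\sigma_{\min}\big(H_{L+d+n}(\hat\Psi(u^{\rm d},\tilde\Xi^{\rm d}))\big)$.
\end{assumption}

\begin{assumption}\label{as:horizon}
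$L\ge d$.
\end{assumption}

Let $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$, and let $\lambda_\alpha,\lambda_\sigma>0$. At the times $t=0,d,2d,\dots$, the controller of \cite{Scheme,Report} solves
\begin{subequations}\label{ocp}
\begin{align}
J_t^*=\min_{\bar u,\bar y,\alpha,\sigma}\ &\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\eta\|\alpha\|_2^2+\lambda_\sigma\|\sigma\|_2^2\label{ocp:cost}\\
\text{s.t. }\ &\begin{bmatrix}\hat\Psi(\bar u,\bar\Xi)\\ \bar\Xi\end{bmatrix}+\sigma=\tilde{\mathcal H}\alpha,\qquad
\tilde{\mathcal H}:=\begin{bmatrix}H_{L+d}(\hat\Psi(u^{\rm d},\tilde\Xi^{\rm d}))\\ H_{L+d+1}(\tilde\Xi^{\rm d})\end{bmatrix},\label{ocp:model}\\
&\bar u_{[-d,-1]}=u_{[t-d,t-1]},\quad \bar y_{[-d,-1]}=\tilde y_{[t-d,t-1]},\quad \bar\Xi_L=0,\quad \bar u_k\in\mathcal{U}\ \text{for all }k,\label{ocp:boundary}\\
&\|\sigma\|_\infty\le K_\Psi w^*+\theta(1+\|\alpha\|_1),\label{ocp:slack}
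\end{align}
\end{subequations}
and applies $\bar u^*_{[0,d-1]}$, where a star marks a minimizer. Here $\bar u=\bar u_{[-d,L-1]}$, and $\bar\Xi=\bar\Xi_{[-d,L]}$ is formed from the outputs $\bar y_{i,[-d,L+d_i-1]}$ as in \eqref{window}. We put $J_t^*=\infty$ if \eqref{ocp} is infeasible. Otherwise a minimizer exists, because the cost is coercive on the closed feasible set, and any minimizer may be used.

Fix a level $V_{ROA}>0$, which will define the region of attraction.

\begin{assumption}\label{as:tacit}
(a) There is $Y>0$ with $\lambda_{\min}(Q)Y^2\ge V_{ROA}+1$ and $\|y_{[-d,-1]}\|_\infty\le Y$ such that $\Omega$ contains $\mathcal{U}\times\{\Xi:\|\Xi\|_\infty\le Y+1\}$. (b) $K_w$ is chosen with $K_w\|\mathcal{G}^\dagger\|_\infty\ge1$, so that $w^*\le\theta$.
\end{assumption}

\begin{remark}
Both parts make conventions of \cite{Report} explicit. There, Assumption \ref{as:error} is applied along all measured, predicted and candidate trajectories, which are taken to lie in $\Omega$ (see also \cite[Section 3.2]{Scheme}). Part (a) names a set for which we prove this. As for (b), the constant $K_w$ may always be enlarged. The inequality $w^*\le\theta$ is what is used in \cite[Section V]{Report} to pass from the bound $w^*(1+\|\alpha\|_1)$ on the state part of the slack to \eqref{ocp:slack}.
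\end{remark}

The \emph{cost} of a trajectory of \eqref{plant} is the sum of $\ell(u_k,y_k)$ over its steps. The trajectory is \emph{admissible} if $u_k\in\mathcal{U}$ and $\|y_k\|_\infty\le Y$ at each step. The \emph{past at time $t$} is the actual trajectory over the steps $t-d,\dots,t-1$.

We write $O(x)$ for a quantity of norm at most $Cx$. The constant $C$ may depend on the plant, on $\mathcal{U}$, $\Omega$, $Y$, $Q$, $R$, $L$, $N$, $r$, $V_{ROA}$, $\lambda_\alpha$, $\lambda_\sigma$, and on upper bounds for $\|\mathcal{G}\|_\infty$, $\|\mathcal{G}^\dagger\|_\infty$, $K_\Psi$, $K_w$ and $\max_\Omega\|\Psi\|_\infty$. We call such constants \emph{uniform}: they do not depend on $\eps^*$, $w^*$, $t$, the noise or the recorded data. ``Small $\eta$'' means that $\eta$ is below a uniform positive constant, and $\eta\le1$ throughout. In particular, $\theta=O(\eta)$.

Following \cite{Report}, define
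\[
z^{\rm d}_k=\Psi(u^{\rm d}_k,\tilde\Xi^{\rm d}_k)+\mathcal{G}^\dagger\big(\Phi(u^{\rm d}_k,\Xi^{\rm d}_k)-\mathcal{G}\Psi(u^{\rm d}_k,\tilde\Xi^{\rm d}_k)\big),\qquad
\mathcal H=\begin{bmatrix}H_{L+d}(z^{\rm d})\\ H_{L+d+1}(\Xi^{\rm d})\end{bmatrix},\qquad
\mathcal M=\begin{bmatrix}H_{L+d}(z^{\rm d})\\ H_1(\Xi^{\rm d}_{[0,N-L-d]})\end{bmatrix}.
\]
Since $\mathcal{G}z^{\rm d}_k=\Phi(u^{\rm d}_k,\Xi^{\rm d}_k)$, the pair $(z^{\rm d},\Xi^{\rm d})$, and hence every vector $\mathcal H\alpha$, is an input-state trajectory of the linear system
\begin{equation}\label{linear}
\Xi_{k+1}=\mathcal{A}\Xi_k+\mathcal{B}\mathcal{G}z_k .
\end{equation}
By Assumptions \ref{as:error} and \ref{as:tacit}(b), no entry of $\tilde{\mathcal H}-\mathcal H$ exceeds $\theta$ in modulus. Therefore
\begin{equation}\label{perturb}
\|(\tilde{\mathcal H}-\mathcal H)\alpha\|_\infty\le\theta\|\alpha\|_1\qquad\text{for all }\alpha .
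\end{equation}
When $\mathcal M$ has full row rank, we put $\cpe=\|\mathcal M^\dagger\|_2^2$, as in \cite{Report}.

Assumptions \ref{as:error}--\ref{as:tacit} are in force from now on. Assumption \ref{as:pe} enters only through the first of the next three lemmas. The other two lead from \eqref{ocp} to the plant and back.

\begin{lemma}\label{lem:rank}
There are $\eta_s,c_s>0$, depending only on $s$ and uniform constants, such that $\mathcal M$ has full row rank and $\cpe\le c_s$ whenever $\eta\le\eta_s$.
\end{lemma}
\begin{proof}
The fundamental lemma (\cite[Corollary 2]{Willems05}, see also \cite[Theorem 1]{Waarde20}) states the following. If a controllable linear system with state $x_k\in\mathbb{R}^n$ is driven by an input $z_{[0,N-1]}$ that is PE of order $T+n$, then $H_T(z)$ stacked on $H_1(x_{[0,N-T]})$ has full row rank. It applies to \eqref{linear}, because $\mathcal{B}\mathcal{G}$ and $\mathcal{B}$ have the same range.

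Since $z^{\rm d}=\hat\Psi(u^{\rm d},\tilde\Xi^{\rm d})+O(\eta)$, we have $\sigma_{\min}(H_{L+d+n}(z^{\rm d}))\ge s/2$ for $\eta$ below some $\eta_s$. Together with the uniform bounds on $\mathcal{G}$, $\mathcal{G}^\dagger$, $z^{\rm d}$ and $\Xi^{\rm d}_0$, this inequality defines a compact set of triples $(\mathcal{G},z^{\rm d},\Xi_0^{\rm d})$. Each triple determines $\mathcal M$ through \eqref{linear}. On this set $\sigma_{\min}(\mathcal M)$ is continuous and positive, hence bounded away from zero.
\end{proof}

\begin{lemma}\label{lem:predict}
Let $\eta$ be small, let the past at time $t$ be admissible, and let $J_t^*\le V_{ROA}$. If $\bar u^*_{[0,L-1]}$ is applied from time $t$ on, the states $\breve\Xi$ of the plant satisfy $\breve\Xi_{t+k}-\bar\Xi^*_k=O(\sqrt\eta)$ for all $k\in\mathbb{Z}_{[-d,L]}$.
\end{lemma}
\begin{proof}
Each entry of $\bar\Xi^*$ is a measured past output, an output penalized in \eqref{ocp:cost}, or zero. Hence $\|\bar\Xi^*\|_\infty\le Y+1$ and $(\bar u^*_k,\bar\Xi^*_k)\in\Omega$. From $\lambda_\alpha\eta\|\alpha^*\|_2^2\le V_{ROA}$ we get $\theta\|\alpha^*\|_1=O(\sqrt\eta)$. By \eqref{ocp:model}, \eqref{ocp:slack} and \eqref{perturb}, the pair $(\hat\Psi(\bar u^*,\bar\Xi^*),\bar\Xi^*)$ is thus within $O(\sqrt\eta)$ of the trajectory $\mathcal H\alpha^*$ of \eqref{linear}. With Assumption \ref{as:error}, this gives
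\[
\bar\Xi^*_{k+1}=\mathcal{A}\bar\Xi^*_k+\mathcal{B}\mathcal{G}\Psi(\bar u^*_k,\bar\Xi^*_k)+O(\sqrt\eta)=F(\bar u^*_k,\bar\Xi^*_k)+O(\sqrt\eta),\qquad k\in\mathbb{Z}_{[-d,L-1]},
\]
whereas $\breve\Xi_{t+k+1}=F(\bar u^*_k,\breve\Xi_{t+k})$. The claim holds for $k=-d$, since $\bar\Xi^*_{-d}=\tilde\Xi_{t-d}$. If it holds for $k$ and $\eta$ is small, then both arguments of $F$ lie in the compact set $\mathcal{U}\times\{\|\Xi\|_\infty\le Y+2\}$, on which $F$ is Lipschitz, so it holds for $k+1$. The induction has $L+d$ steps, so the constants remain uniform.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\mathcal M$ have full row rank. Suppose that the past at time $t$ is admissible and can be continued by $L$ admissible steps of cost $b$ that end at $\Xi_{t+L}=0$. Then \eqref{ocp} is feasible at time $t$, and $J_t^*\le b+O((1+\cpe)\eta)$.
\end{lemma}
\begin{proof}
Let $(u,\Xi)$ be the whole trajectory of $L+d$ steps. By \eqref{window}, $\|\Xi\|_\infty\le Y$. Put $z_k=\Psi(u_k,\Xi_k)+\mathcal{G}^\dagger(\Phi-\mathcal{G}\Psi)(u_k,\Xi_k)$, so that $(z,\Xi)$ is a trajectory of \eqref{linear}, and let
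\[
\alpha=\mathcal M^\dagger\begin{bmatrix}z\\ \Xi_{t-d}\end{bmatrix},\qquad\text{so that}\qquad\|\alpha\|_2^2=O(\cpe).
\]
The trajectories $\mathcal H\alpha$ and $(z,\Xi)$ of \eqref{linear} have the same input and initial state, so they coincide. Let $(\bar u,\bar y)$ be $(u,y)$, indexed from $-d$, with the $d$ past outputs replaced by their measurements. Then \eqref{ocp:boundary} holds, $\|\bar\Xi-\Xi\|_\infty\le w^*\le\theta$, and $(\bar u_k,\bar\Xi_k)\in\Omega$. Define $\sigma$ by \eqref{ocp:model}, that is,
\[
\sigma=(\tilde{\mathcal H}-\mathcal H)\alpha+\begin{bmatrix}z-\hat\Psi(\bar u,\bar\Xi)\\ \Xi-\bar\Xi\end{bmatrix}.
\]
Since $\|z-\hat\Psi(\bar u,\bar\Xi)\|_\infty\le K_\Psi w^*+\|\mathcal{G}^\dagger\|_\infty\eps^*\le K_\Psi w^*+\theta$, inequality \eqref{perturb} gives \eqref{ocp:slack}. The three terms of \eqref{ocp:cost} are $b$, $O(\cpe\eta)$ and $O((1+\cpe)\eta^2)$.
\end{proof}

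\section{Lyapunov function candidate}
We need two facts about the plant alone.

First, under the \emph{deadbeat} feedback $u=\gamma(\Xi,0)$ the plant becomes $\Xi_{k+1}=\mathcal{A}\Xi_k$. The norm of the state does not increase, and after $d$ steps state and input are zero. As $\gamma$ is locally Lipschitz, $\gamma(0,0)=0$ and $0\in\operatorname{int}\mathcal{U}$, there are $\delta\in(0,Y]$ and $\Gamma>0$ such that
\begin{equation}\label{deadbeat}
\|\Xi\|_2\le\delta\quad\Longrightarrow\quad\text{the deadbeat trajectory from $\Xi$ is admissible and costs at most }\Gamma\|\Xi\|_2^2 .
\end{equation}

Second, there is $\Lambda>0$ such that any $d$ admissible steps satisfy
\begin{equation}\label{head}
\|\Xi_{t+d}\|_2^2\le\Lambda a,\qquad\text{where } a=\sum_{k=t}^{t+d-1}\ell(u_k,y_k).
\end{equation}
Indeed, by \eqref{window}, $\Xi_t$ is a subvector of $y_{[t,t+d-1]}$. So the vector $(\Xi_t,u_{[t,t+d-1]})$ lies in a fixed compact set and has squared norm at most $a/\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$. The state $\Xi_{t+d}$ is a locally Lipschitz function of this vector that vanishes at the origin, which gives \eqref{head}.

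For any $P\succ0$, we use the function
\begin{equation}\label{lyap}
V_t=J_t^*+c\|\Xi_t\|_P^2,\qquad 0<c\le\frac1{2\Lambda\lambda_{\max}(P)} .
\end{equation}
This is the form used in \cite{Report,Scheme}, where $P$ comes from an IOSS inequality and the weight $c$ is also chosen in the proof. Finally, let
\[
\kappa=\Lambda\max\Big\{\Gamma,\frac{V_{ROA}+1}{\delta^2}\Big\},\qquad \rho=\Big(\frac{\kappa+1/2}{\kappa+1}\Big)^{1/2}\in(0,1).
\]
The rate $\rho$ does not depend on the data, the basis functions or the weights $\lambda_\alpha,\lambda_\sigma$.

\section{Recursive feasibility}
Feasibility at the next optimization and the decay of $V_t$ come from the same trajectory.

\begin{theorem}\label{thm:step}
Let Assumptions \ref{as:error}--\ref{as:tacit} hold and let $\mathcal M$ have full row rank. There are uniform constants $\eta_0,K>0$ with the following property. If $\eta\le\eta_0$, the past at time $t$ is admissible and $J_t^*\le V_{ROA}$, then the past at time $t+d$ is admissible, \eqref{ocp} is feasible at time $t+d$, and
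\begin{equation}\label{step}
V_{t+d}\le\rho J_t^*+K(1+\cpe)\eta .
\end{equation}
\end{theorem}
\begin{proof}
Apply $\bar u^*_{[0,L-1]}$ to the plant from time $t$ on. By Lemma \ref{lem:predict} and $\bar\Xi_L^*=0$, the final state is $O(\sqrt\eta)$. For small $\eta$, \eqref{deadbeat} lets us append $d$ deadbeat steps, which cost $O(\eta)$ and end at the origin. Let $S$ be the cost of all $L+d$ steps. Their inputs and outputs differ by $O(\sqrt\eta)$ from $(\bar u^*_{[0,L-1]},\bar y^*_{[0,L-1]})$ padded with zeros. Since the square root of the cost is a norm,
\begin{equation}\label{total}
\sqrt S\le\sqrt{J_t^*}+O(\sqrt\eta).
\end{equation}
For small $\eta$ this gives $S\le V_{ROA}+1\le\lambda_{\min}(Q)Y^2$, so the trajectory is admissible.

As $L\ge d$, its first $d$ steps are those of the closed loop, and they form the past at time $t+d$. Let $a$ be their cost and $b$ the cost of the remaining $L$ steps. We can arrange that
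\begin{equation}\label{tail}
b\le\kappa a\qquad\text{and}\qquad a+b\le S .
\end{equation}
If $\Lambda a>\delta^2$, this already holds, since $b\le V_{ROA}+1\le\kappa a$. If $\Lambda a\le\delta^2$, then by \eqref{head} and \eqref{deadbeat}, $L$ deadbeat steps from $\Xi_{t+d}$ are another admissible continuation to the origin, of cost at most $\Gamma\Lambda a\le\kappa a$. In that case we keep the cheaper of the two continuations.

By Lemma \ref{lem:lift}, problem \eqref{ocp} is feasible at time $t+d$ and $J^*_{t+d}\le b+e$ with $e=O((1+\cpe)\eta)$. By \eqref{head} and \eqref{lyap}, $c\|\Xi_{t+d}\|_P^2\le a/2$. Since \eqref{tail} gives $a\ge(a+b)/(\kappa+1)$, we obtain
\[
V_{t+d}\le(a+b)-\frac a2+e\le\rho^2(a+b)+e\le\rho^2S+e .
\]
Finally, \eqref{total} and the inequality $(x+x')^2\le x^2/\rho+x'^2/(1-\rho)$ give $S\le J_t^*/\rho+O(\eta)$. This proves \eqref{step}.
\end{proof}

\section{Practical stability}
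The main result follows by iterating \eqref{step}.

\begin{theorem}\label{thm:main}
Let $V_{ROA}>0$ and $\lambda_\alpha,\lambda_\sigma>0$ be arbitrary, let Assumptions \ref{as:error}--\ref{as:tacit} hold, and let $V_t$ be given by \eqref{lyap}.
\begin{itemize}
\item[(i)] There are $\bar\eps,\bar w>0$ and a continuous, strictly increasing function $\beta:[0,\bar\eps]\times[0,\bar w]\to[0,V_{ROA}]$ with $\beta(0,0)=0$, all depending only on $s$ and uniform constants, such that the following holds whenever $\eps^*\le\bar\eps$ and $w^*\le\bar w$. If $V_0\le V_{ROA}$, then for every $j\ge0$ problem \eqref{ocp} is feasible at time $jd$, and
\begin{equation}\label{result}
V_{jd}\le V_{ROA},\qquad V_{jd}-\beta(\eps^*,w^*)\le\rho^j\big(V_0-\beta(\eps^*,w^*)\big).
\end{equation}
\item[(ii)] There are uniform constants $\bar\eps,\bar w,\bar c_{\rm pe}>0$ such that the same implication holds whenever $\mathcal M$ has full row rank, $\eps^*\le\bar\eps$, $w^*\le\bar w$ and $\cpe\max\{\eps^*,w^*\}\le\bar c_{\rm pe}$. In this case $\beta(\eps^*,w^*)\le V_{ROA}$ is a uniform multiple of $(1+\cpe)(\eps^*+w^*)$.
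\end{itemize}
\end{theorem}
\begin{proof}
Let $h=(1-\rho)V_{ROA}/(4K)$ and
\[
\beta(\eps^*,w^*)=\frac{K(1+\hat c)}{1-\rho}\,(\eps^*+w^*).
\]
For (i), take $\hat c=c_s$ and $\bar\eps=\bar w=\min\{\eta_0,\eta_s,h/(1+c_s)\}$, and use Lemma \ref{lem:rank}. For (ii), take $\hat c=\cpe$, $\bar\eps=\bar w=\min\{\eta_0,h\}$ and $\bar c_{\rm pe}=h$. In both cases $\mathcal M$ has full row rank, $\cpe\le\hat c$ and $\beta\le V_{ROA}$.

The past at time $0$ is admissible, by Assumption \ref{as:tacit}(a) and because \eqref{ocp:boundary} can be satisfied at time $0$. Suppose that the past at time $t$ is admissible and $V_t\le V_{ROA}$. Since $J_t^*\le V_t$, Theorem \ref{thm:step} shows that the past at time $t+d$ is admissible, that \eqref{ocp} is feasible then, and that
\[
V_{t+d}\le\rho V_t+(1-\rho)\beta(\eps^*,w^*)\le V_{ROA}.
\]
Induction gives \eqref{result}.
\end{proof}

The two inequalities in \eqref{result} are the invariance and the exponential convergence asserted in \cite[Theorem 2]{Report}. That theorem also confines $\lambda_\alpha$ and $\lambda_\sigma$ to suitable intervals; here any intervals will do. The remarks below are not needed for the proof.

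\begin{remark}
To obtain an estimate for the state, let $V_0\le V_{ROA}$. If $\|\Xi_0\|_2\le\delta$, then \eqref{deadbeat} and Lemma \ref{lem:lift} give $V_0\le(\Gamma+c\lambda_{\max}(P))\|\Xi_0\|_2^2+O((1+\cpe)\eta)$. Otherwise $V_0\le V_{ROA}\|\Xi_0\|_2^2/\delta^2$. In the setting of Theorem \ref{thm:main}, it follows that $\|\Xi_{jd}\|_2^2\le C\big(\rho^j\|\Xi_0\|_2^2+\beta(\eps^*,w^*)\big)$, where $C$ depends only on $c$, $P$ and uniform constants.
\end{remark}

\begin{remark}
The function $\beta$ constructed in \cite{Report} also depends on the data, through $\cpe$. Some such dependence is unavoidable. Take $y_{k+1}=u_k$ without noise, $\mathcal{U}=[-1,1]$, $Q=R=1$, $\Psi=[u\ \ 1-u^2]^\top$, $K_\Psi=0$ and $K_w=1$. Let $(p_k,q_k)\in\{-1,1\}\times\{0,1\}$ be PE of order $L+2$, and record $u^{\rm d}_k=p_k\sqrt{1-\tau q_k}$ starting from rest. Then $z^{\rm d}_k=[u^{\rm d}_k\ \ \tau q_k]^\top$. Dividing the second component by $\tau$ and letting $\tau\to0$ shows that, for small $\tau$, Assumption \ref{as:pe} holds and $\tau^2\cpe$ stays bounded. Put $\eps^*=w^*=\nu\tau^2$ with a fixed $\nu>0$, so small that $\cpe\eta$ is below a given $\bar c_{\rm pe}$ and, by Lemma \ref{lem:lift}, $V_0\le V_{ROA}$ for the plant at rest. Every feasible point of \eqref{ocp} satisfies $1-\bar u_0^2\le\tau\|\alpha\|_1+2\eta(1+\|\alpha\|_1)$. For small $\tau$, either $\bar u_0^2\ge1/2$ or $\|\alpha\|_1\ge1/(8\tau)$. Hence $V_t\ge\min\{1/2,\lambda_\alpha\nu/(64N)\}$ at all times, although $\eta\to0$ as $\tau\to0$.
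\end{remark}

\begin{remark}
The argument also avoids two problematic steps of \cite{Report}. Section V there bounds $\Xi_{[t-d,t-1]}$ by a multiple of $\|\Xi_t\|_2$, which fails along deadbeat trajectories. In Section VII there, the decay coefficient is positive only if $c_1K_\Phi<1/2$ in the notation of that report, and this does not follow from the errors being small.
\end{remark}

\begin{thebibliography}{9}

\bibitem{Scheme}
M.~Alsalti, V.~G. Lopez, J.~Berberich, F.~Allg\"ower, and M.~A. M\"uller, ``Data-driven nonlinear predictive control for feedback linearizable systems,'' \emph{arXiv:2211.06339}, 2022.

\bibitem{Report}
M.~Alsalti, V.~G. Lopez, J.~Berberich, F.~Allg\"ower, and M.~A. M\"uller, ``Practical exponential stability of a robust data-driven nonlinear predictive control scheme,'' \emph{arXiv:2204.01150}, 2022.

\bibitem{Berberich21}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~4, pp.~1702--1717, 2021.

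\bibitem{Berberich22}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Stability in data-driven MPC: an inherent robustness perspective,'' in \emph{IEEE Conference on Decision and Control (CDC)}, 2022, arXiv:2205.11859.

\bibitem{Yang26}
Z.~Yang, N.~Bai, P.~Wang, and L.~Shi, ``A unified framework for robust data-driven model predictive control with terminal ingredients,'' \emph{arXiv:2610.04900}, 2026.

\bibitem{Bold26}
L.~Bold, I.~Schimperna, K.~Worthmann, and J.~K\"ohler, ``Exponential stability of data-driven nonlinear MPC based on input/output models,'' \emph{arXiv:2603.16808}, 2026.

\bibitem{Gruene08}
L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~9, pp.~2100--2111, 2008.

\bibitem{Willems05}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.

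\bibitem{Waarde20}
H.~J. van Waarde, C.~De~Persis, M.~K. Camlibel, and P.~Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' \emph{IEEE Control Systems Letters}, vol.~4, no.~3, pp.~602--607, 2020.

\end{thebibliography}
\end{document}
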